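\documentclass[journal,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathbf{G}}

\title{A Short Proof of the Two-message Sum Capacity of Symmetric Deterministic Two-way Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the symmetric linear deterministic two-way interference channel (IC) with two forward messages, in which the backward IC carries feedback during a prescribed fraction of the time slots. Suh, Wang and Tse gave inner and outer bounds on its sum capacity that agree outside one regime. We give a short, self-contained proof that their inner bound is the sum capacity for all parameters, which implies both of their bounds. The main step regards a sender and its own receiver as the two parties of a protocol, whose transcript is the interference that they cause. The one nontrivial outer bound then follows from the classical fact that conditioning on a transcript cannot increase mutual information. The same argument reproves the four-message sum-rate bound of Suh, Cho and Tse. Achievability reduces to a two-step relaying scheme on channels with one or two levels.
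\end{abstract}

\section{Introduction}

When terminals both talk and listen, each may let its next signal depend on what it has heard. The value of such adaptation has been studied since Shannon~\cite{Shannon}. In interference channels (ICs) it can be large: the gain from ideal feedback is unbounded~\cite{SuhTse}.

Suh, Wang and Tse~\cite{SWT} asked how much of this gain survives when the feedback must itself cross an IC, available for a fraction $\lambda$ of the time. For the symmetric Avestimehr-Diggavi-Tse (ADT) deterministic model~\cite{ADT} with two forward messages, they proved an inner bound and an outer bound, and thereby found the sum capacity outside one weak-interference regime. The difficult part of their converse is a sum-rate bound, obtained from a long entropy calculation together with a second one for an auxiliary claim.

We give a simpler proof, which also covers the excluded regime. The idea is a change of variables. From each received signal we subtract the contribution of those levels of the intended sender that also cause interference, and we call what remains the \emph{residual}. Once the residuals are treated as inputs, a sender and its own receiver run an ordinary noiseless two-party protocol, and the other pair drops out of the description. One application of a standard inequality for protocols then gives the tight bound. The other two outer bounds follow by counting bits. For achievability we split the forward IC into chains of levels. All but one kind of chain already reach the perfect-feedback rate without feedback, so feedback needs to be designed for that kind only.

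{\bf Related Work:}
The closest later work is by Suh, Cho and Tse~\cite{SCT}, who found the region of forward and backward sum rates when there are four messages and the backward IC is always available. Their converse introduces a new bound, derived through triple mutual information. Our bound~(\ref{eq:main}) is its two-message counterpart for general $\lambda$, so the bound should be credited to them. Our contribution is the proof. Related models are treated in~\cite{Sahai,Vahid,Cheng}.

The protocol inequality (Lemma~\ref{lem:protocol}) is classical in secret key agreement~\cite{Maurer,AC} and is closely related to dependence balance~\cite{HW,GK}. Conditioning a receiver's output on the interference caused by its sender goes back to~\cite{EGC,ETW}. The splitting into chains is the network decomposition of~\cite{SGG}, applied to two-way ICs in~\cite{SCT}. The relaying idea is from~\cite{SuhTse}, and the three feedback routes are from~\cite{SWT}. Everything needed from these works is proved below.

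\section{Model}

We use the model of~\cite{SWT}. Throughout, $\{k,j\}=\{1,2\}$. User $k$ has a message $W_k$ for user $\tilde k$, and the two messages are independent and uniform. The forward IC has $n$ direct and $m$ cross levels. With $q=\max(n,m)$ and $X_k\in\mathbb{F}_2^q$, user $\tilde k$ receives
\begin{align}
\label{eq:channel}
Y_k=\G^{q-n}X_k\oplus\G^{q-m}X_j ,
\end{align}
where $\G$ shifts a vector down by one level. Write $X_k=(V_k,P_k)$, where $V_k$ consists of the top $m$ levels and $P_k$ of the other $(n-m)^+$ levels. By~(\ref{eq:channel}),
\begin{align}
\label{eq:invert}
(X_k,Y_k)\ \text{determines}\ V_j .
\end{align}
The backward IC has the same form with parameters $(\tilde n,\tilde m)$: user $\tilde k$ sends $\tilde X_k=(\tilde V_k,\tilde P_k)$ and user $k$ receives $\tilde Y_k$.

In a code of length $N$, the input $X_{ki}$ at time $i$ is a function of $(W_k,\tilde Y_k^{i-1})$, and $\tilde X_{ki}$ is a function of $Y_k^{i-1}$. Given $\lambda\in[0,1]$, the code designates at most $\lambda N$ \emph{feedback slots}. In all other slots both backward inputs are zero.\footnote{Both~\cite{SWT} and this paper use the restriction on time itself, and not only its consequence $\sum_i H(\tilde X_{ki})\le N\lambda\max(\tilde n,\tilde m)$. The latter alone would not suffice. For $(n,m)=(1,3)$, $(\tilde n,\tilde m)=(1,2)$ and $\lambda=\frac14$, it would permit one feedback bit per user in half of the slots, and hence sum rate $3>2n+2\lambda\tilde n$.}
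User $\tilde k$ decodes $W_k$ from $Y_k^N$. The sum capacity $C_{\sf sum}$ is the supremum of $R_1+R_2$ over rate pairs attainable with vanishing average error probability.

We exclude the trivial case $q=0$, and set $\alpha=m/n\in[0,\infty]$, $\tilde\alpha=\tilde m/\tilde n$ and
\begin{align*}
u=\max(n-m,m),\qquad \tilde u=\max(\tilde n-\tilde m,\tilde m).
\end{align*}

\section{Main Results}
\label{sec:results}

Let $C_{\sf pf}=\max(2n-m,m)=q+(n-m)^+$. Let $C_{\sf no}$ equal $2n$ if $\alpha\ge2$, $2u$ if $\alpha<\frac23$, and $C_{\sf pf}$ otherwise. These are the sum capacities with perfect feedback~\cite{SuhTse} and without feedback~\cite{EGC,BT}, but we use them only as abbreviations.

\begin{theorem}[Achievability]
\label{thm:inner}
$C_{\sf sum}\ge R_{\sf sum}$, where
\begin{align*}
R_{\sf sum}=
\begin{cases}
\min\{C_{\sf no}+2\lambda\tilde n,\ C_{\sf pf}\}, & \alpha\ge2,\\
\min\{C_{\sf no}+2\lambda\tilde u,\ C_{\sf pf}\}, & \alpha<\frac23,\\
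C_{\sf no}, & \text{otherwise.}
\end{cases}
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:inner}.
\end{IEEEproof}

\begin{theorem}[Outer Bound]
\label{thm:outer}
\begin{align}
C_{\sf sum}&\le 2n+2\lambda\tilde n, \label{eq:cut}\\
C_{\sf sum}&\le C_{\sf pf}, \label{eq:pf}\\
C_{\sf sum}&\le 2u+2\lambda\tilde u. \label{eq:main}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:outer}.
\end{IEEEproof}

\begin{theorem}[Sum Capacity]
\label{thm:capacity}
$C_{\sf sum}=R_{\sf sum}$ for all $(n,m)$, $(\tilde n,\tilde m)$ and $\lambda\in[0,1]$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:inner} is matched by (\ref{eq:cut}) and (\ref{eq:pf}) if $\alpha\ge2$, by (\ref{eq:pf}) and (\ref{eq:main}) if $\alpha<\frac23$, and by (\ref{eq:pf}) otherwise.
\end{IEEEproof}

Theorem~\ref{thm:inner} is the inner bound of~\cite{SWT}. The outer bound there is the expression for $R_{\sf sum}$ with $\max(\tilde n,\tilde m)\ge\tilde u$ in place of $\tilde u$, and the capacity statement there excludes $(\alpha<\frac23,\tilde\alpha<1)$. Thus Theorem~\ref{thm:capacity} implies Theorems 1--3 of~\cite{SWT}.

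\section{Proof of Achievability}
\label{sec:inner}

If $n=m$, user 1 alone achieves $n=C_{\sf pf}$. So let $d=|n-m|>0$. One of the two matrices in~(\ref{eq:channel}) is then the identity and the other is $\G^d$. Grouping the levels by their index modulo $d$ splits the forward IC into $d$ non-interacting \emph{chains}, each obeying
\begin{align*}
y_k&=x_k\oplus\G x_j \quad\text{if } n>m,\\
y_k&=\G x_k\oplus x_j \quad\text{if } n<m.
\end{align*}
The chain lengths sum to $q$ and differ by at most one, so exactly $(d-|q-\ell d|)^+$ chains have length $\ell$. Assign to a chain of length $\ell$ the \emph{target} $\ell+1$ if $n>m$, and $\ell$ if $n<m$. The targets sum to $C_{\sf pf}$. Below, $a$'s are bits of user 1, $b$'s are bits of user 2, and vectors are listed from the top level down.

\subsection{Without Feedback}

Let $n>m$. A chain of length $1$ has no interference and carries two bits. For $\ell\ge3$, send
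\begin{align*}
x_1=(a_1,\dots,a_{\ell-2},0,a_{\ell-1}),\quad x_2=(b_1,\dots,b_1,b_2).
\end{align*}
User $\tilde1$ reads $b_1$ on level $\ell-1$ and cancels it everywhere. User $\tilde2$ reads $b_1$ and $b_2$ on levels $1$ and $\ell$. This delivers $\ell+1$ bits. A chain of length $2$ carries two bits, using the bottom levels only.

Let $n<m$. For $\ell\ge2$, send $x_1=(a_1,\dots,a_{\ell-1},0)$ and $x_2=(b,\dots,b)$. User $\tilde1$ reads $b$ on level $1$ and cancels it, and user $\tilde2$ reads $b$ on level $\ell$. This delivers $\ell$ bits. A chain of length $1$ is left idle.

So every chain meets its target, except that those of length $2$ (if $n>m$) or length $1$ (if $n<m$) miss it by one bit. Call these \emph{deficient}. Their number is
\begin{align*}
g=\begin{cases}
(\min(m,2n-3m))^+, & n>m,\\
(m-2n)^+, & n<m,
\end{cases}
\end{align*}
which equals $C_{\sf pf}-C_{\sf no}$. Hence these codes achieve $C_{\sf no}$.

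\subsection{With Feedback}

A \emph{round} consists of two uses of deficient chains. In the first, users 1 and 2 put fresh bits $a$ and $b$ on the top level. Feedback then performs a \emph{swap}: user 1 learns $b$ and user 2 learns $a$. In the second use, they put $b$ and $a$ on the top level.

If $n<m$, the second use delivers $a$ to user $\tilde1$ and $b$ to user $\tilde2$. If $n>m$, the bottom levels also carry fresh bits, $a',a''$ and $b',b''$. User $\tilde1$ then sees $(a,a'\oplus b)$ and $(b,a''\oplus a)$, and recovers $a,a',a''$. User $\tilde 2$ does likewise. In both cases \emph{a round delivers two bits more than two uses without feedback}.

One feedback slot performs $r$ swaps, where $r=\tilde n$ if $n<m$ and $r=\tilde u$ if $n>m$. We describe user 1's side, the other being symmetric. Unused levels are zero.
\begin{itemize}
\item If $n<m$, user $\tilde1$ holds the $b$'s and user $\tilde2$ holds the $a$'s. Each sends $\tilde n$ of them on its top levels. User 1 knows $\tilde X_2$, cancels it, and reads the $b$'s.
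\item If $n>m$ and $\tilde u=\tilde m$, user $\tilde1$ holds the $a$'s and user $\tilde2$ holds the $b$'s. Each sends $\tilde m$ of them on its top levels. User 1 knows $\tilde X_1$, cancels it, and reads the $b$'s.
\item If $n>m$ and $\tilde u=\tilde n-\tilde m$, user $\tilde1$ sends the bits $a'\oplus b$ on its bottom $\tilde n-\tilde m$ levels, which cause no interference. User 1 reads them and removes the bits $a'$.
\end{itemize}

Take $L$ blocks of $L$ slots, with $\lfloor\lambda L\rfloor$ feedback slots in each block, and let $K=\min\{\lfloor gL/2\rfloor,\ r\lfloor\lambda L\rfloor\}$. In each block $s\le L-2$, start $K$ rounds. Perform their swaps in block $s+1$, and finish them in block $s+2$. A block then needs at most $K$ swaps and at most $2K\le gL$ uses of deficient chains. All other chain uses follow the codes without feedback. No errors occur, and the sum rate is
\begin{align*}
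C_{\sf no}+\frac{2K(L-2)}{L^2}\ \longrightarrow\ C_{\sf no}+\min\{g,2\lambda r\}=R_{\sf sum}
\end{align*}
as $L\to\infty$. This proves Theorem~\ref{thm:inner}.

\section{Proof of Outer Bound}
\label{sec:outer}

Fix a sequence of codes with vanishing error probability and $H(W_k)\ge NR_k$. Fano's inequality gives
\begin{align}
\label{eq:fano}
H(W_k|Y_k^N)\le N\epsilon_N,\qquad \epsilon_N\to0 .
\end{align}
Each bound below follows on dividing by $N$ and letting $N\to\infty$. The first two are the usual cutset and perfect-feedback bounds.

\subsection{Proof of~(\ref{eq:cut})}

Let $Z$ collect the top $n$ levels of $X_1^N$ and the top $\tilde n$ levels of $\tilde X_2^N$. It has at most $N(n+\lambda\tilde n)$ bits. The pair $(W_2,Z)$ determines $(Y_1^N,\tilde Y_2^N)$ by induction on time: the past outputs and $W_2$ give $\tilde X_{1i}$ and $X_{2i}$, and these with $Z$ give $Y_{1i}$ and $\tilde Y_{2i}$. Hence
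\begin{align*}
NR_1\le H(W_1|W_2)\le H(Z)+N\epsilon_N\le N(n+\lambda\tilde n+\epsilon_N),
\end{align*}
and the same holds for $R_2$.

\subsection{Proof of~(\ref{eq:pf})}

The triple $(W_2,Y_2^N,P_1^N)$ determines $Y_1^N$, again by induction. The past forward outputs give the past backward signals, and so $X_{2i}$. Then~(\ref{eq:invert}) gives $V_{1i}$, which with $P_{1i}$ gives $X_{1i}$ and $Y_{1i}$. Applying~(\ref{eq:fano}) to $W_2$ and then to $W_1$,
\begin{align*}
N(R_1+R_2)\le H(Y_2^N,P_1^N)+2N\epsilon_N\le N(C_{\sf pf}+2\epsilon_N).
\end{align*}

\subsection{Proof of~(\ref{eq:main})}

Define the \emph{residual}
\begin{align*}
U_{k}:=Y_{k}\oplus\G^{q-n}(V_{k},0)=\G^{q-n}(0,P_{k})\oplus\G^{q-m}X_{j},
\end{align*}
and define $\tilde U_k$ from $\tilde Y_k$ and $\tilde V_k$ in the same way. Then $(U_k,V_k)$ determines $Y_k$, and $(\tilde U_k,\tilde V_k)$ determines $\tilde Y_k$. The two terms on the right lie in the bottom $(n-m)^+$ and the bottom $m$ levels, so $U_k$ has only $u$ bits. Likewise $\tilde U_k$ has $\tilde u$ bits, and it vanishes outside the feedback slots. Thus
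\begin{align}
\label{eq:size}
H(U_k^N)+H(\tilde U_k^N)\le N(u+\lambda\tilde u).
\end{align}
Let $S_k=(V_{k1},\tilde V_{k1},\dots,V_{kN},\tilde V_{kN})$ list all the interference caused by users $k$ and $\tilde k$. Since $H(W_k)=H(W_k|S_k)+I(W_k;S_k)$, adding the two cases of Claim~\ref{claim:pair} below and using~(\ref{eq:size}) gives
\begin{align*}
N(R_1+R_2)\le 2N(u+\lambda\tilde u+\epsilon_N),
\end{align*}
as required. The claim rests on one standard fact.

\begin{lemma}[\cite{Maurer,AC}]
\label{lem:protocol}
Let $A,B$ be finite random variables and let $T=(T_1,T_2,\dots)$ be a finite sequence in which each $T_t$ is a function of $(A,T^{t-1})$ or a function of $(B,T^{t-1})$. Then $I(A;B|T)\le I(A;B)$.
\end{lemma}
\begin{IEEEproof}
If $T_t$ is a function of $(A,T^{t-1})$, then $I(A;B|T^{t-1})=I(A,T_t;B|T^{t-1})\ge I(A;B|T^t)$. The other case is symmetric. Iterate over $t$.
\end{IEEEproof}

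\begin{claim}
\label{claim:pair}
For $\{k,j\}=\{1,2\}$,
\begin{align*}
H(W_k|S_k)+I(W_j;S_j)\le H(U_k^N)+H(\tilde U_k^N)+N\epsilon_N .
\end{align*}
\end{claim}
\begin{IEEEproof}
Take $k=1$, and put
\begin{align*}
A=(W_1,\tilde U_1^N),\qquad B=U_1^N .
\end{align*}
The symbol $V_{1i}$ is a function of $(W_1,\tilde Y_1^{i-1})$, hence of $(A,\tilde V_1^{i-1})$. The symbol $\tilde V_{1i}$ is a function of $Y_1^{i-1}$, hence of $(B,V_1^{i-1})$. So Lemma~\ref{lem:protocol} applies with $T=S_1$. Since $(B,S_1)$ determines $Y_1^N$, (\ref{eq:fano}) and the lemma give
\begin{align}
\label{eq:first}
H(W_1|S_1)-N\epsilon_N\le I(W_1;B|S_1)&\le I(A;B|S_1)\nonumber\\
&\le I(A;B).
\end{align}
Next, $(A,B)$ determines $S_1$, symbol by symbol. It therefore determines the outputs $(Y_1^N,\tilde Y_1^N)$, the inputs $(X_1^N,\tilde X_1^N)$, and, by~(\ref{eq:invert}) in both directions, $S_2$. As $W_1$ is part of $A$ and is independent of $W_2$,
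\begin{align}
\label{eq:second}
I(W_2;S_2)\le I(W_2;A,B|W_1)\le H(A,B)-H(W_1).
\end{align}
The right sides of (\ref{eq:first}) and (\ref{eq:second}) add up to $H(A)+H(B)-H(W_1)\le H(\tilde U_1^N)+H(U_1^N)$.
\end{IEEEproof}

\begin{remark}[Dependent Inputs]
The residuals depend on the messages and on the entire history, so $A$ and $B$ are dependent. This is harmless, because Lemma~\ref{lem:protocol} assumes nothing about their joint law. $\Box$
\end{remark}

\section{Two-way IC with Four Messages}
\label{sec:four}

Suppose that user $\tilde k$ also has a message $\tilde W_k$ of rate $\tilde R_k$ for user $k$, with all four messages independent. Each user may use its own message in encoding and in decoding. The argument above then gives
\begin{align}
\label{eq:four}
R_1+R_2+\tilde R_1+\tilde R_2\le 2u+2\lambda\tilde u .
\end{align}
For $\lambda=1$ this is the new bound of~\cite[Theorem 1, (4)]{SCT}.

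To prove it, let $M_k=(W_k,\tilde W_k)$, keep $A$, and take $B=(\tilde W_1,U_1^N)$. As before, Lemma~\ref{lem:protocol} applies with $T=S_1$, and $(A,B)$ determines $S_2$. By Fano's inequality, $H(M_1|A,S_1)$ and $H(M_1|B,S_1)$ are at most $N\epsilon_N$. So (\ref{eq:first}) and (\ref{eq:second}) become
\begin{align*}
H(M_1|S_1)-2N\epsilon_N&\le I(M_1;A|S_1)-H(M_1|B,S_1)\\
&\le I(A;B|S_1)\le I(A;B),\\
I(M_2;S_2)&\le H(A,B)-H(M_1).
\end{align*}
The right sides add up to $H(A)+H(B)-H(M_1)\le H(U_1^N)+H(\tilde U_1^N)$. Adding the symmetric inequality and using~(\ref{eq:size}) proves~(\ref{eq:four}). We do not reprove the four-message achievability results of~\cite{SCT}.

\section{Discussion}

\subsection{Comparison with Earlier Proofs}

The two displays (\ref{eq:first}) and (\ref{eq:second}) take the place of the main entropy calculation of~\cite{SWT} and of its Claim~1. They also give more. That calculation pays for the whole feedback signal $\tilde Y_k$, which has $\max(\tilde n,\tilde m)$ bits per feedback slot. Here $\tilde V_k$ belongs to the transcript and costs nothing, so only the $\tilde u$ residual bits are paid for. This difference is exactly what closes the gap.

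The derivation in~\cite{SCT} uses the commutativity of triple mutual information. Lemma~\ref{lem:protocol} says that one such quantity, $I(A;B)-I(A;B|T)$, is nonnegative, so the two arguments are related. We compare them here in method only, not line by line. What we add is the choice of residuals as protocol inputs. With that choice, all the reasoning about time is contained in a standard lemma with a one-line proof, and no term-by-term single-letterization remains.

\subsection{Net Feedback Gain}

Following~\cite{SWT}, say that feedback has a net gain if, for some $\lambda$, the increase $C_{\sf sum}-C_{\sf no}$ exceeds $\lambda\tilde C_{\sf no}$, where $\tilde C_{\sf no}$ is the nonfeedback sum capacity of the backward IC. That paper left open whether this can happen when $\alpha$ and $\tilde\alpha$ are both below $\frac23$. In that regime $C_{\sf no}=2u$ and $\tilde C_{\sf no}=2\tilde u$, so (\ref{eq:main}) rules it out. This agrees with the absence of interaction gain found there in~\cite{SCT}.

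\section{Conclusion}

For the symmetric ADT two-way IC with two messages and a prescribed set of feedback slots, the sum capacity follows from a decomposition into chains, two counting bounds, and one inequality for two-party protocols. The last step uses exact cancellation of known signals, and we have not extended it to Gaussian channels.

\end{document}
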